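\documentclass[prb]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\trace}{\operatorname{tr}}

\begin{document}

\title{A Simple Proof of the Sampling Guarantee for Canonical Polyadic
Alternating Least Squares via Eigenvalue Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section*{Abstract}
Fakih, Grigori and Pierce showed that a least squares subproblem of the
alternating least squares (ALS) algorithm for the canonical polyadic
decomposition (CPD) can be sampled with the leverage scores of the exact
Khatri--Rao product. With
$s\geq\frac{R\gamma}{\beta}\max\left(\frac{4}{\delta\epsilon},
\frac{144\ln(2R/\delta)}{\epsilon_0^2}\right)$ sampled rows, the squared
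residual is within a factor $1+\epsilon$ of optimal with probability at least
$1-\delta$. We give a short, self-contained proof of this theorem, including
its bound on the solution error and its constants. Earlier proofs call on a
matrix Bernstein or matrix Chernoff inequality. We instead remove one sampled
row and observe that the expected number of eigenvalues of the sampled Gram
matrix below a threshold decays geometrically as the threshold is lowered.
The proof involves no matrix concentration inequality, matrix exponential or
trace inequality. Its tools are the basic spectral theory of symmetric
matrices and Markov's inequality.

\section{Introduction}
The canonical polyadic decomposition (CPD) approximates a tensor by $R$
rank-one terms, stored as one factor matrix per mode \cite{KB}. The
alternating least squares (ALS) algorithm updates these matrices in turn, and
each update is a least squares (LS) problem
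\begin{equation}\label{eq:ls}
\mathcal{R}^2=\min_{\mb{F}\in\mathbb{R}^{n\times R}}
\|\mb{W}\mb{F}^T-\mb{T}\|_F^2 .
\end{equation}
Here $\mb{T}\in\mathbb{R}^{m\times n}$ is a transposed unfolding of the tensor
and $\mb{W}\in\mathbb{R}^{m\times R}$ is the Khatri--Rao product (KRP) of the
other factor matrices. Since $m$ is very large, randomized methods
\cite{BBK,LK22} draw a row sampling matrix $\mb{S}\in\mathbb{R}^{s\times m}$
and solve
\begin{equation}\label{eq:sk}
\min_{\mb{F}\in\mathbb{R}^{n\times R}}
\|\mb{S}\mb{W}\mb{F}^T-\mb{S}\mb{T}\|_F^2 .
\end{equation}

Larsen and Kolda \cite{LK22} sample with estimated leverage scores of
$\mb{W}$, which change at every update. Recently, Fakih et al.~\cite{FGP}
proposed to use the leverage scores of the fixed, exact KRP $\mb{W}^*$, where
$\mb{T}=\mb{W}^*\mb{F}^{*T}$. Their main result \cite[Theorem IV.6]{FGP}
bounds the number of samples in terms of the quality $\beta$ of the sampling
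probabilities and the largest ratio $\gamma$ between the leverage scores of
$\mb{W}$ and $\mb{W}^*$. Its proof combines the two structural conditions of
Drineas et al.~\cite{DMMS}, a variance formula for sampled matrix products
\cite{DKM}, and the matrix Bernstein inequality. The simplest earlier route we
know is to replace $\beta$ by $\beta/\gamma$ in the analysis of Larsen and
Kolda \cite[Theorems 2.1 and 3.12]{LKnote}, which uses the matrix Chernoff
inequality and gives a better constant.

In both proofs the one difficult step is a lower bound on the smallest
eigenvalue of a sampled Gram matrix, and in both it is imported from the theory
of matrix concentration. Tropp \cite{Tropp12} proves the required inequalities
by the matrix Laplace transform, Lieb's concavity theorem and the operator
monotonicity of the logarithm. For identically distributed samples one may use
the Golden--Thompson inequality instead, following Ahlswede and Winter
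\cite{AW}; see also Oliveira \cite{Oliveira}. The approaches through
exchangeable pairs \cite{MJCFT} and through symmetrization and high moments
\cite{Tropp16} avoid these two theorems, but need other trace inequalities.

In this work we replace that theory by one elementary recursion,
Lemma~\ref{lem:count}, and deduce the full result of Fakih et al.\ in
Theorem~\ref{thm:main}. The recursion is a matrix analogue of a scalar one due
to Arratia and Baxendale \cite[Lemma 2.1]{AB}, who built on the size bias
method of Ghosh and Goldstein \cite{GG}. The idea of avoiding matrix
concentration through exchangeability and a rank-one update appears in
Mourtada and Rosasco \cite{MR}, who apply it to resolvents and bound the
expected risk of ridge regression. Our contribution is to apply it to spectral
projectors, using the one-vector case of the residual bound of Davis and Kahan
\cite{DK}, which gives an exponentially small failure probability. We are not
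aware of an earlier use of this counting argument. The variance computation
and the normal equations that finish the proof are standard \cite{DKM,DMMS},
and we write them out in full.

\section{Preliminaries}
This section fixes the sampling model, which is that of \cite{FGP}. Matrices
and vectors are set in bold, and $\|\cdot\|$ is the Euclidean norm. Eigenvalues
are counted with multiplicity. We use the familiar consequence of the min-max
principle that adding a positive semidefinite matrix to a symmetric matrix
decreases none of its ordered eigenvalues.

\subsection{Leverage Scores and Row Sampling}
The leverage score $l_i(\mb{M})$ of a matrix $\mb{M}$ is the squared norm of
row $i$ of an orthonormal basis matrix for its column space. Let
$\mb{W},\mb{W}^*\in\mathbb{R}^{m\times R}$ be fixed. As in \cite{FGP},
$\mb{W}$ has rank $R$, the scores $l_i(\mb{W}^*)$ are positive, and
\[
\gamma=\max_i\frac{l_i(\mb{W})}{l_i(\mb{W}^*)} .
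\]
Let $\mb{p}$ be a probability distribution on $\{1,\dots,m\}$ with
$p_i\geq\beta\,l_i(\mb{W}^*)/R$ for some $\beta\in(0,1]$. Draw
$\psi_1,\dots,\psi_s$ independently from $\mb{p}$. Row $t$ of the scaled
sampling matrix $\mb{S}$ has the entry $1/\sqrt{sp_{\psi_t}}$ in position
$\psi_t$ and zeros elsewhere.

\subsection{The Sampled Rows}
Let $\mb{F}_{opt}$ solve \eqref{eq:ls} and let the columns of
$\mb{U}\in\mathbb{R}^{m\times R}$ be an orthonormal basis for the column space
of $\mb{W}$. The residual $\mb{T}^\perp=\mb{T}-\mb{W}\mb{F}_{opt}^T$ satisfies
$\mb{U}^T\mb{T}^\perp=\mb{0}$ and $\|\mb{T}^\perp\|_F=\mathcal{R}$. Write
$\mb{x}_t^T$ and $\mb{y}_t^T$ for row $t$ of $\mb{S}\mb{U}$ and of
$\mb{S}\mb{T}^\perp$. The pairs $(\mb{x}_t,\mb{y}_t)$ are i.i.d., and
\begin{equation}\label{eq:kappa}
\|\mb{x}_t\|^2=\frac{l_{\psi_t}(\mb{W})}{sp_{\psi_t}}
\leq\kappa:=\frac{R\gamma}{\beta s}.
\end{equation}
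In each second moment the probability $p_i$ cancels against the scaling, so
\begin{equation}\label{eq:moments}
\E\,\mb{x}_t\mb{x}_t^T=\frac{\mb{U}^T\mb{U}}{s}=\frac{\mb{I}}{s},\qquad
\E\,\mb{x}_t\mb{y}_t^T=\frac{\mb{U}^T\mb{T}^\perp}{s}=\mb{0},\qquad
\E\|\mb{y}_t\|^2=\frac{\mathcal{R}^2}{s}.
\end{equation}

\section{Eigenvalue Counting Method}
We motivate the method with the case $R=1$, where it is the argument of
\cite{AB}. Put $g=\sum_t x_t^2$ and $a=g-x_s^2$. Since $a\leq g\leq a+\kappa$
and $a$ is independent of $x_s$,
\[
\tau\Pr[g\leq\tau]\geq\E[g\,1_{g\leq\tau}]
=s\,\E[x_s^2\,1_{g\leq\tau}]
\geq s\,\E[x_s^2\,1_{a\leq\tau-\kappa}]
=\Pr[a\leq\tau-\kappa]\geq\Pr[g\leq\tau-\kappa].
\]
For $R>1$ the obstacle is that adding a sample $\mb{x}$ also rotates the
eigenvectors. However, an old eigenvector $\mb{v}$ remains an approximate
eigenvector, with an error proportional to $\langle\mb{x},\mb{v}\rangle$. This
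inner product is the very quantity we need to retain, so the rotation costs
only a constant factor.

\begin{lemma}\label{lem:count}
Let $\mb{x}_1,\dots,\mb{x}_s\in\mathbb{R}^R$ be i.i.d.\ with
$\E\,\mb{x}_t\mb{x}_t^T=\mb{I}/s$ and $\|\mb{x}_t\|^2\leq\kappa$. Let
$\nu(\tau)$ be the expected number of eigenvalues of
$\mb{G}=\sum_t\mb{x}_t\mb{x}_t^T$ that are at most $\tau$. Then for every
$\tau\geq0$,
\[
0.81\,\nu(\tau-10\kappa)\leq\tau\,\nu(\tau).
\]
\end{lemma}

\begin{proof}
Put $\mb{x}=\mb{x}_s$ and $\mb{A}=\mb{G}-\mb{x}\mb{x}^T$. Let $\mb{P}$ be the
orthogonal projector onto the span of the eigenvectors of $\mb{G}$ with
eigenvalue at most $\tau$, and let $\mb{Q}=\mb{I}-\mb{P}$. As $\mb{P}$ does not
depend on the order of the samples,
\begin{equation}\label{eq:upper}
s\,\E\|\mb{P}\mb{x}\|^2=\E\sum_t\|\mb{P}\mb{x}_t\|^2
=\E\trace(\mb{P}\mb{G})\leq\tau\,\nu(\tau).
\end{equation}

Suppose that $\mb{A}\mb{v}=a\mb{v}$ with $a\leq\tau-10\kappa$. Then
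$(\mb{G}-a\mb{I})\mb{v}=\langle\mb{x},\mb{v}\rangle\mb{x}$. The range of
$\mb{Q}$ is spanned by eigenvectors of $\mb{G}-a\mb{I}$ with eigenvalues above
$10\kappa$, so
\[
10\kappa\|\mb{Q}\mb{v}\|\leq\|(\mb{G}-a\mb{I})\mb{v}\|
\leq\sqrt{\kappa}\,|\langle\mb{x},\mb{v}\rangle|.
\]
Hence $|\langle\mb{x},\mb{Q}\mb{v}\rangle|\leq\sqrt{\kappa}\,\|\mb{Q}\mb{v}\|
\leq0.1\,|\langle\mb{x},\mb{v}\rangle|$, and therefore
\begin{equation}\label{eq:overlap}
|\langle\mb{P}\mb{x},\mb{v}\rangle|
=|\langle\mb{x},\mb{v}\rangle-\langle\mb{x},\mb{Q}\mb{v}\rangle|
\geq0.9\,|\langle\mb{x},\mb{v}\rangle|.
\end{equation}

Now condition on $\mb{A}$, and let $\mb{v}_1,\dots,\mb{v}_d$ be the members of
an orthonormal eigenbasis of $\mb{A}$ whose eigenvalues are at most
$\tau-10\kappa$. By \eqref{eq:overlap},
\[
\|\mb{P}\mb{x}\|^2\geq\sum_{j=1}^d\langle\mb{P}\mb{x},\mb{v}_j\rangle^2
\geq0.81\sum_{j=1}^d\langle\mb{x},\mb{v}_j\rangle^2 .
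\]
Since $\mb{x}$ is independent of $\mb{A}$, the last sum has conditional
expectation $d/s$. Since $\mb{A}\preceq\mb{G}$, at most $d$ eigenvalues of
$\mb{G}$ are at most $\tau-10\kappa$. Thus
$s\,\E\|\mb{P}\mb{x}\|^2\geq0.81\,\E d\geq0.81\,\nu(\tau-10\kappa)$, and
\eqref{eq:upper} gives the claim.
\end{proof}

\section{Theoretical Guarantees}
\subsection{Leverage Score Sampling}
We now prove Theorem IV.6 of \cite{FGP}. Our statement makes explicit the
success probability, given in the abstract and the proof there, and the value
of $\epsilon_0$, fixed in Lemma IV.3 there.

\begin{theorem}\label{thm:main}
Let $\mb{W},\mb{W}^*,\gamma,\beta$ and $\mb{S}$ be as in Section II, and let
$\mb{T}\in\mathbb{R}^{m\times n}$ be any fixed matrix, for example
$\mb{T}=\mb{W}^*\mb{F}^{*T}$. Let $\epsilon,\delta>0$ and
$\epsilon_0=1-1/\sqrt2$. If
\[
s\geq\frac{R\gamma}{\beta}\max\left(\frac{4}{\delta\epsilon},
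\frac{144\ln(2R/\delta)}{\epsilon_0^2}\right),
\]
then with probability at least $1-\delta$ problem \eqref{eq:sk} has a unique
solution $\mb{F}_{sk}$, and
\begin{align*}
\|\mb{W}\mb{F}_{sk}^T-\mb{T}\|_F^2
&\leq(1+\epsilon)\|\mb{W}\mb{F}_{opt}^T-\mb{T}\|_F^2,\\
\|\mb{F}_{opt}-\mb{F}_{sk}\|_F^2
&\leq\frac{\epsilon\,\|\mb{W}\mb{F}_{opt}^T-\mb{T}\|_F^2}
{\sigma_{\min}^2(\mb{W})}.
\end{align*}
\end{theorem}

\begin{proof}
We may assume $\delta<1$, so that $L=\ln(2R/\delta)>1/2$. Since
$\epsilon_0<0.3$, the number $\kappa$ in \eqref{eq:kappa} satisfies
$\kappa\leq\delta\epsilon/4$ and $\kappa\leq1/(1600L)$. Set
\[
\mb{G}=(\mb{S}\mb{U})^T\mb{S}\mb{U}=\sum_t\mb{x}_t\mb{x}_t^T,\qquad
\mb{B}=(\mb{S}\mb{U})^T\mb{S}\mb{T}^\perp=\sum_t\mb{x}_t\mb{y}_t^T .
\]
We exclude two events.
\begin{itemize}
\item Let $k=\lceil14L\rceil\leq16L$, so that $10\kappa k\leq0.1$. Apply
Lemma~\ref{lem:count} $k$ times, starting at $\tau=0.7$ and lowering $\tau$ by
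$10\kappa$ each time. Each step gains a factor of at most
$0.7/0.81<0.865<e^{-1/7}$. As $\nu$ is nondecreasing and at most $R$,
\[
\Pr[\lambda_{\min}(\mb{G})\leq0.6]\leq\nu(0.6)\leq\nu(0.7-10\kappa k)
\leq Re^{-2L}=\frac{\delta^2}{4R}\leq\frac{\delta}{4}.
\]
\item By \eqref{eq:moments}, the terms of $\mb{B}$ are independent with mean
zero, so
$\E\|\mb{B}\|_F^2=s\,\E[\|\mb{x}_1\|^2\|\mb{y}_1\|^2]\leq\kappa\mathcal{R}^2$.
Markov's inequality gives
\[
\Pr\left[\|\mb{B}\|_F^2>0.36\,\epsilon\mathcal{R}^2\right]
\leq\frac{\kappa}{0.36\,\epsilon}\leq\frac{\delta}{1.44}<\frac{3\delta}{4}.
\]
This also holds if $\mathcal{R}=0$, since then $\mb{B}=\mb{0}$.
\end{itemize}
With probability at least $1-\delta$ neither event occurs. Substitute
$\mb{W}(\mb{F}-\mb{F}_{opt})^T=\mb{U}\mb{Z}$, which is a bijective change of
variables with $\mb{W}\mb{F}^T-\mb{T}=\mb{U}\mb{Z}-\mb{T}^\perp$. The normal
equations of \eqref{eq:sk} become $\mb{G}\mb{Z}=\mb{B}$. Their solution is
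unique and satisfies
$\|\mb{Z}\|_F^2\leq\|\mb{B}\|_F^2/0.36\leq\epsilon\mathcal{R}^2$. Both bounds
follow, because
\[
\|\mb{W}\mb{F}_{sk}^T-\mb{T}\|_F^2=\mathcal{R}^2+\|\mb{Z}\|_F^2
\quad\text{and}\quad
\sigma_{\min}(\mb{W})\|\mb{F}_{sk}-\mb{F}_{opt}\|_F
\leq\|\mb{U}\mb{Z}\|_F=\|\mb{Z}\|_F. \qedhere
\]
\end{proof}

The matrix $\mb{W}^*$ enters only through \eqref{eq:kappa}. The proof therefore
applies to any positive probabilities, including the regularized ones of
\cite{FGP}, with $\max_i l_i(\mb{W})/p_i$ in place of $R\gamma/\beta$.

\subsection{A Smaller Constant}
This subsection is a supplement and is not used in Theorem~\ref{thm:main}.
Larsen and Kolda \cite{LKnote} reduce the constant
$144/\epsilon_0^2\approx1679$ to about $20.91$, which Lemma~\ref{lem:count}
does not reach. At the cost of some calculus, removing one sample gives their
constant too. It suffices to replace the projector $\mb{P}$ by
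$e^{-\theta\mb{G}}$. This yields a new derivation of the known matrix Chernoff
bound \cite{Tropp12} in the rank-one case. It follows the scalar argument in
\cite[Proposition 4.1]{AB}, and a differential inequality for the same trace
function is used in \cite{MJCFT}.

\begin{proposition}\label{prop:sharp}
Under the hypotheses of Lemma~\ref{lem:count}, for $0<\tau<1$,
\[
\Pr[\lambda_{\min}(\mb{G})\leq\tau]
\leq R\exp\left(-\frac{1-\tau+\tau\ln\tau}{\kappa}\right).
\]
\end{proposition}

\begin{proof}
Keep $\mb{x}$ and $\mb{A}$ as before. For $\theta\geq0$, put
$\mb{H}_r=\theta(\mb{A}+r\mb{x}\mb{x}^T)$ and
$f(r)=\mb{x}^Te^{-\mb{H}_r}\mb{x}$. H\"older's inequality in an eigenbasis of
$\mb{H}_r$ gives $\mb{x}^Te^{-u\mb{H}_r}\mb{x}\leq\kappa^{1-u}f(r)^u$ for
$0<u<1$. By Duhamel's formula for the derivative of the exponential,
\[
-f'(r)=\theta\int_0^1\big(\mb{x}^Te^{-u\mb{H}_r}\mb{x}\big)
\big(\mb{x}^Te^{-(1-u)\mb{H}_r}\mb{x}\big)\,du\leq\theta\kappa f(r),
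\]
so $f(1)\geq e^{-\theta\kappa}f(0)$. Let
$\phi(\theta)=\E\trace e^{-\theta\mb{G}}$. Using in turn the symmetry of the
samples, the independence of $\mb{x}$ and $\mb{A}$, and $\mb{A}\preceq\mb{G}$,
\[
-\phi'(\theta)=s\,\E f(1)\geq e^{-\theta\kappa}s\,\E f(0)
=e^{-\theta\kappa}\,\E\trace e^{-\theta\mb{A}}
\geq e^{-\theta\kappa}\phi(\theta).
\]
Integrating from $\phi(0)=R$ gives
$\phi(\theta)\leq R\exp(-(1-e^{-\theta\kappa})/\kappa)$. The probability in
question is at most $e^{\theta\tau}\phi(\theta)$, and we choose
$e^{-\theta\kappa}=\tau$.
\end{proof}

Take $\tau=1/\sqrt2$ and $C=(1-\tau+\tau\ln\tau)^{-1}<20.91$. If
$\kappa\leq1/(CL)$ and $\kappa\leq\delta\epsilon/4$, then the events
$\lambda_{\min}(\mb{G})\leq1/\sqrt2$ and
$\|\mb{B}\|_F^2>\epsilon\mathcal{R}^2/2$ each have probability at most
$\delta/2$. Outside them, $\|\mb{Z}\|_F^2\leq\epsilon\mathcal{R}^2$. Hence
Theorem~\ref{thm:main} also holds with $C$ in place of $144/\epsilon_0^2$.

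\section{Conclusion and Future Work}
We have proved the sampling guarantee of Fakih et al., with both error bounds
and the stated number of samples, from a single elementary lemma. The two terms
in the sample size have direct explanations. The logarithmic term pays for the
steps that bring the expected number of small eigenvalues from $R$ down to
$\delta/4$, and the term $4/(\delta\epsilon)$ pays for one use of Markov's
inequality.

Like the original theorem, Theorem~\ref{thm:main} concerns one LS subproblem
whose samples are drawn independently of $\mb{W}$. The algorithm of \cite{FGP}
selects some rows by a pivoted QR factorization and reuses its samples across
ALS iterations, so that later KRPs depend on $\mb{S}$. An analysis of that
dependence is left for future work.

\end{document}
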